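# On the Power of Elementary Formal Systems: A Hierarchy Below the Context-Sensitive Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakakibara introduced the $k$-bounded extended simple formal systems (ESFSs) as efficiently learnable classes of context-sensitive languages. He asked whether ESFSs define every $\epsilon$-free context-sensitive language, and he stated without proof that their power grows with $k$. We give an unconditional lower bound method for these systems. It shows that the hierarchy is infinite, and that level $k+1$ properly contains level $k$ for $k=6$ and for every $k\ge 8$. It also gives an explicit language in deterministic logarithmic space which no ESFS defines. The method applies to conjunctive and Boolean grammars as well. Some ESFS language has no Boolean grammar, and neither the conjunctive nor the Boolean languages are closed under cyclic shift.

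## 1 Introduction

We study which languages can be defined by rules that combine concatenation, conjunction and copying. Building on the elementary formal systems of Smullyan [16] and the simple formal systems of Arikawa [1], Sakakibara [15] calls such systems of rules *extended simple formal systems*. For each fixed $k$ he learns the $k$-bounded systems in polynomial time from queries, as a step towards learning the context-sensitive languages.

Two questions decide how far this approach reaches. Is every $\epsilon$-free context-sensitive language defined by an ESFS? Is there one $k$ which suffices for all ESFSs? The first is posed as an open problem in [15]. For the second, [15] asserts a strict hierarchy but gives no argument.

Later work shows why an argument is needed. The 2-bounded systems already define all languages of Okhotin's conjunctive grammars [11]. For these grammars, and for their extension by negation, the Boolean grammars [12], finding a method for proving that a language has no grammar is a central open problem [14]. The available method has been to take a language that needs more time or space than the parsing algorithms use (see [8]). Direct combinatorial arguments, such as Terrier's [17], are known for the subclass of linear conjunctive grammars. Any proof that Sakakibara's hierarchy continues past $k=2$ must exhibit a polynomial-time context-sensitive language with no conjunctive grammar.

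In this paper we answer both questions negatively, over one fixed alphabet. The $(k+1)$-bounded systems are stronger than the $k$-bounded ones for $k=6$ and all $k\ge8$ (Theorem 14). An explicit language in logarithmic space has neither an ESFS nor a Boolean grammar (Corollary 15). Copying cannot be replaced by conjunction and negation (Corollary 16). Finally, although the context-free languages are closed under cyclic shift [9], the conjunctive, Boolean and ESFS languages are not (Corollary 17). The proofs use no diagonalization and no unproved assumption.

Several tools come from earlier work. Counting the two-sided contexts of a string goes back to Terrier [17], and Okhotin [13] evaluates circuits by grammars. We use the Cauchy–Schwarz method of Babai, Nisan and Szegedy [3] and the polynomial approximation of disjunction of Nisan and Szegedy [10]. The underlying fact, that a union of $\mu$ rectangles costs only about $\sqrt\mu$ bits of communication on independent inputs, is due to Babai, Frankl and Simon [2]. Our contribution is a construction with many scales, in which a grammar cannot tell which scale decides membership.

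## 2 Preliminaries

### 2.1 Formal Systems and Grammars

The *positions* of a string $w$ are $0,\dots,|w|$, and $w[p,q]$ is the substring between positions $p$ and $q$. The reversal of $w$ is $w^R$. The *cyclic shift* of a language $L$ is $\{vu\mid uv\in L\}$. Logarithms are binary.

A *term* is a string of terminal symbols and variables. An *extended simple formal system* (ESFS) is a finite set of axioms
$$P(t)\leftarrow P_1(x_1)\,\&\cdots\&\,P_j(x_j)\qquad(j\ge0),$$
where $x_1,\dots,x_j$, not necessarily distinct, are exactly the variables of the term $t$. The *provable* formulas $P(w)$ form the least set closed under all instances of the axioms by terminal strings. A predicate $P$ defines the language $\{w\mid P(w)\text{ is provable}\}$.

An ESFS is *$k$-bounded* if in every axiom $j\le k$ and $t$ has at most $k$ occurrences of variables. The class of languages defined by $k$-bounded ESFSs is denoted $\mathcal C_k$. Conjunctive grammars correspond to ESFSs in which no variable occurs twice in a term. By splitting axioms, every conjunctive language lies in $\mathcal C_2$.

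Of Boolean grammars we use only the binary normal form [12, 6]. Every Boolean grammar has an equivalent one in which, for $|w|\ge2$, whether a nonterminal generates $w$ is a fixed Boolean combination of statements of the form "$w=w_1w_2$ for some non-null $w_1$ generated by $B$ and non-null $w_2$ generated by $C$".

### 2.2 $k$-Determined Languages

Suppose that every string in $\Sigma^*$ has a *color* from a finite set $\Gamma$. A *$k$-clause* is a term with at most $k$ occurrences of variables, together with a color for each variable. It *matches* $w$ if $w$ is obtained by substituting for each variable a string of that variable's color which is shorter than $w$.

A language $L$ is *$k$-determined* if there are a coloring and a finite set $\Pi$ of $k$-clauses such that

1. $L$ is a union of color classes, and
2. for $|w|\ge2$, the color of $w$ is a function of the set of clauses in $\Pi$ that match $w$.

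**Proposition 1** *Every language in $\mathcal C_k$ is $k$-determined. Every language of a Boolean grammar is 2-determined.*

*Proof.* For an ESFS, color $w$ by the set of predicates $P$ with $P(w)$ provable. Let $\Pi$ consist of the terms of the axioms, with all assignments of colors.

Consider the instances of axioms that conclude a formula about a non-null string $w$. If all variables are shorter than $w$, the matching clauses tell which conclusions are obtained. In any other instance the term has no terminal, one variable occurring once has the value $w$, and the others have the value $\epsilon$. Such instances give implications among the formulas $P(w)$ which do not depend on $w$. The color of $w$ is the closure of the former conclusions under these implications.

For a Boolean grammar in binary normal form, color $w$ by the set of nonterminals generating it. Take the term $x_1x_2$ with all assignments of colors. Q.E.D.

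## 3 The Separating Languages

In this section we define the languages and the strings on which they are hard.

### 3.1 Definitions

The alphabet $\Sigma$ consists of the letters
$$\mathtt a\quad\mathtt b\quad\mathtt 0\quad\mathtt 1\quad\#\quad\langle\quad\rangle\quad\vdash\quad\dashv\quad\mathtt c\quad\mathtt d\quad[\quad]\quad(\quad)\quad;\quad\mathtt T\quad\mathtt F\quad\mathtt t\quad\mathtt f .$$
We write circuits as sequences of records. A *name* is a string in $\{\mathtt c,\mathtt d\}^+$. A *record* with name $u$ is a *header* $[u^R]$ followed by a *body*. A body is one of the following:

- a NAND gate $(u_1;u_2)$, which refers by name to later records;
- a *global constant* $\mathtt T$ or $\mathtt F$;
- a *local constant* $\mathtt t$ or $\mathtt f$, which has a value only if no $\mathtt a$ or $\mathtt b$ occurs after it.

Formally, put $\Sigma_0=\Sigma-\{\mathtt a,\mathtt b\}$. For $j=1,2$ let $U_j$ be the context-free language of strings $(u_1;u_2)\,z\,[u_j^R]$, where $u_1,u_2$ are names and $z\in\Sigma^*$. Let $V_1,V_0$ be the least solution of
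$$V_1=\mathtt T\Sigma^*\cup\mathtt t\Sigma_0^*\cup U_1V_0\cup U_2V_0,\qquad V_0=\mathtt F\Sigma^*\cup\mathtt f\Sigma_0^*\cup(U_1V_1\cap U_2V_1).$$
Thus $V_b$ consists of the strings that begin with a body of value $b$.

Call $m$ *admissible* if $m=7$ or $m\ge9$, and put $r=\lfloor (m-5)/2\rfloor$. The language $L_m$ consists of the strings
$$x\,z_1\,\langle\ell\rangle\,z_2\,\langle x\rangle\,z_3\,y_1y_2\cdots y_r,\qquad
\ell=\begin{cases}y_1\#y_2\#\cdots\#y_r&(m\text{ odd}),\\ y_1z_4y_2\#\cdots\#y_r&(m\text{ even}),\end{cases}\tag{1}$$
where $x\in\{\mathtt a,\mathtt b\}^+$, $y_1,\dots,y_r\in\{\mathtt 0,\mathtt 1\}^+$, $z_1\in\Sigma^*$, $z_2,z_3\in V_1$ and $z_4\in\#^+$. Note that $r\ge2$ when $m$ is even.

Let $\varphi$ be the homomorphism that erases $\#$ and fixes the other letters. For the cyclic shift we use the context-free languages
$$\begin{aligned}
M_1&=\{\langle x^R\rangle\,z\,c\,x\,z'\mid x\in\{\mathtt a,\mathtt b\}^+,\ c\in\{\mathtt 0,\mathtt 1\},\ z,z'\in\Sigma^*\},\\
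M_2&=\{z\,y\,c\,z'\langle\ell\rangle\mid y\in\{\mathtt 0,\mathtt 1\}^+,\ c\in\{\mathtt a,\mathtt b\},\ \varphi(\ell)=y^R,\ z,z'\in\Sigma^*\},
\end{aligned}$$
and we put
$$M=\Big(V_1\cdot\big(\langle\{\mathtt a,\mathtt b\}^+\rangle V_1\cap M_1\big)\Big)\cap M_2 .$$

**Proposition 2** *For admissible $m$, $L_m\in\mathcal C_m$. The language $M$ is conjunctive.*

*Proof.* The displayed equations give conjunctive grammars for $V_1$ and $M$. To define $L_m$, take 2-bounded axioms for the ranges of the variables in (1), and add one axiom with the term (1). It has exactly $m$ occurrences of variables and fewer than $m$ premises. Q.E.D.

### 3.2 Chains

Fix an admissible $m$ and positive integers $\tau,N,\sigma$. Put
$$e_i=2i\sigma,\qquad f_i=(2i+1)\sigma,\qquad h=f_N+1,\qquad \lambda_l=2^{\nu(1.1)^l}\quad(1\le l\le h),$$
where $\nu$ is a multiple of $100r\cdot10^h$. Thus $\lambda_{l+1}=\lambda_l^{1.1}$. Throughout, $\nu$ is sufficiently large, and asymptotic notation refers to $\nu\to\infty$ with the other parameters fixed. We call $l$ a *level* and $i\in\{1,\dots,N\}$ a *scale*.

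Let $\mathbb F_l$ be the field with $2^{\lambda_l}$ elements, written as bit strings in a polynomial basis. "Linear" means linear over $GF(2)$.

A *chain* of height $h'\le h$ has a *left key* $\alpha_l\in\mathbb F_l$ and a *right key* $\beta_l\in\mathbb F_l$ at each level $l\le h'$, and fixed linear surjections $\pi_l:\mathbb F_{l+1}\to\mathbb F_l$ for $l<h'$. It computes
$$\gamma_{h'}=\alpha_{h'}\beta_{h'},\qquad \gamma_l=\alpha_l\,\beta_l\,\pi_l(\gamma_{l+1}).$$
Its *output* is 1 if the first $\tau$ bits of $\gamma_1$ are zero, and 0 otherwise. Unless stated otherwise, $\pi_l$ keeps the first $\lambda_l$ bits. The circuit that computes $\gamma_l$ from $\alpha_l,\beta_l,\gamma_{l+1}$ is *stage $l$*.

Multiplication in $GF(2^\lambda)$ has circuits of size $O(\lambda^{1.005})$ and depth $O(\log\lambda)$. Indeed, work over a fixed large field of characteristic two. Toom's method [18] reduces a product of polynomials to $2q-1$ products that are $q$ times shorter, in linear size and constant depth, and we may take $q=2^{200}$. Reduction modulo a fixed polynomial takes two more products [4, Section 9.1].

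### 3.3 Samples

Put
$$\xi_i=\tfrac1{100}\log\lambda_{f_i},\qquad \eta_i=\tfrac1{100}\log\lambda_{e_i},\qquad s_i=\eta_i/r.$$
A *sample of type $m$* is a string determined by the following data:

- strings $X\in\{\mathtt a,\mathtt b\}^{\xi_N}$ and $Y\in\{\mathtt 0,\mathtt 1\}^{\eta_N}$;
- common keys $\alpha_l,\beta_l$ for $l\le h$;
- for each scale $i$ and each $x\in\{\mathtt a,\mathtt b\}^{\xi_i}$, keys $\alpha^x_l,\beta^x_l$ for $l\le f_i$;
- for each scale $i$ and each $y\in\{\mathtt 0,\mathtt 1\}^{\eta_i}$, keys $\alpha^y_l$ for $l\le e_i$.

For $x$ and $y$ of scale $i$ there are two chains.

- The chain $B^x$ has height $f_i$, left keys $\alpha_l^x$ and right keys $\beta_l$.
- The chain $C^{x,y}$ has height $h$. Its left keys are $\alpha^y_l$ for $l\le e_i$ and $\alpha_l$ for $l>e_i$. Its right keys are $\beta^x_l$ for $l\le f_i$ and $\beta_l$ for $l>f_i$. Its map $\pi_{f_i}$ selects the $x$-th of $2^{\xi_i}$ disjoint blocks of bits, and $\pi_{e_i}$ selects the $y$-th of $2^{\eta_i}$ disjoint blocks.

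The sample $w$ is obtained from
$$X\vdash A_1A_2\cdots A_h\,A'_h\cdots A'_2A'_1\dashv Y$$
by inserting, for each scale $i$, a list $\mathcal Y_i$ just after $A_{e_i}$ and a list $\mathcal X_i$ just before $A'_{f_i}$. These lists have one *slot* for each $y$, respectively each $x$, of scale $i$. The contents are as follows.

1. The slot of $x$ begins with local constants: a constant $\mathtt t$ called the *guard*, the bits encoding $x$, and the keys $\beta^x_{f_i},\dots,\beta^x_1$ in this order. Then come the *label* $\langle x\rangle$ and the gates computing the output of $B^x$ from $\gamma_1$. Then come stage $l$ of $B^x$ and the key $\alpha^x_l$, for $l=1,\dots,f_i$.
2. The slot of $y$ begins with the *label* $\langle\ell\rangle$ of (1), where $y$ is divided into $r$ *parts* of length $s_i$ and $z_4=\#^\nu$. Then come gates computing the conjunction of the guard with the output of $C^{x,y}$, as a negated NAND. Then come stage $l$ of $C^{x,y}$ and the key $\alpha^y_l$, for $l=1,\dots,e_i$.
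3. $A_l$ contains stage $l$ of the chains $C^{x,y}$ of scale $i$, once for each $i$ with $e_i<l$. Then comes the key $\alpha_l$.
4. $A'_l$ contains the key $\beta_l$.

The circuits in 2 and 3 do not depend on $x$. They read $x$ and the keys $\beta_l^x$ from local constants, and stage $f_i$ computes $\pi_{f_i}$ by a multiplexer. All other keys are written as global constants.

Corresponding local constants in the slots of one list $\mathcal X_i$ have the same name. All other names are distinct, and names have length $O(\nu)$. Every gate precedes its inputs. The gate just after a label gives the final result and has no header. A letter holding a bit of a key is a *key letter*. The record of each key letter is preceded by an unused record with a name of its own.

The length $n=|w|$ and the layout do not depend on $X$, $Y$ or the keys. A *mirror sample* is defined in the same way, except that the slots of $x$ and $y$ carry the labels made from $x^R$ and $y^R$.

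At scale $i$, let $x$ be the first $\xi_i$ letters of $X$ and $y$ the last $\eta_i$ letters of $Y$. We write $B_i=B^x$ and $C_i=C^{x,y}$, both for these chains and for their outputs. The *value* of the sample is
$$\mathrm{val}(w)=\bigvee_{i=1}^N\,(B_i\wedge C_i).$$
Let $u_i$ be the position just after the label in the slot of $y$, and $v_i$ the position just before the label in the slot of $x$. The *span* of $C_i$ is $[u_i,v_i]$, and the span of $B_i$ is $[v_i,n]$:
$$X\vdash\cdots\langle\ell\rangle\underbrace{\cdots A_{e_i+1}\cdots A_hA'_h\cdots A'_{f_i+1}\cdots}_{\text{span of }C_i}\ \underbrace{\langle x\rangle\cdots A'_{f_i}\cdots A'_1\dashv Y}_{\text{span of }B_i}$$

A written stage of level $l$ has length at most $\lambda_l^{1.005+o(1)}$, or $\lambda_l^{1.01+o(1)}$ if it has a multiplexer. A list whose highest level is $l$ has $\lambda_l^{0.01}$ slots and no multiplexer. This gives (S1) and (S2) below, and the unused records give (S3).

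**(S1)** $A_l$ and $A'_l$ have length at least $\lambda_l$. The prefix of $w$ before $A_{l+1}$ and the suffix after $A'_{l+1}$ have length at most $\lambda_l^{1.02}$. Also $n\le\lambda_h^{1.02}$.

**(S2)** In each of $B_i$ and $C_i$, the keys of level $l$ lie in the span. The left key lies within $\lambda_l^{1.02}$ of its left end, and the right key within $\lambda_l^{1.02}$ of its right end.

**(S3)** A substring that covers two key letters occurs only once in $w$.

**Lemma 3** *A sample of type $m$ has value 1 iff it is in $L_m$, and also iff it is in $\varphi^{-1}(L_7)$. A mirror sample has value 1 iff it is in the cyclic shift of $M$.*

*Proof.* Consider a string that begins with a gate, and disregard the local constants in it which have no value. Suppose that each name used directly or indirectly by the gate belongs to exactly one record, which follows the gates that use it. Then, by induction on depth, the string is in $V_b$ iff the gate evaluates to $b$.

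In a factorization (1) of a sample, $z_2=w[u_i,v_j]$ for some scales $i,j$. If $i\ne j$, the guard of scale $i$ is absent from $z_2$ or has no value, so $z_2\notin V_1$. If $i=j$, the local constants that have values are those of the selected slot. Then $z_2\in V_1$ iff $C_i=1$, and $z_3\in V_1$ iff $B_i=1$. This proves the claim for $L_m$. Erasing $\#$ turns $w$ into a sample of type 7 with the same value, which proves the second claim.

In a cyclic shift of a mirror sample, a letter $\mathtt 0$ or $\mathtt 1$ is immediately followed by $\mathtt a$ or $\mathtt b$ only where $Y$ meets $X$. So the shifts in $M_2$ are exactly the strings $w[u_i,n]\,w[0,u_i]$. The suffixes of such a string that lie in $M_1$ are those starting at some $v_j$. The argument above now applies again. Q.E.D.

**Lemma 4** *There is an $\epsilon$-free language $L_{\log}$ in deterministic logarithmic space such that, for all $m,\tau,N,\sigma$ and all large $\nu$, a sample is in $L_{\log}$ iff it has value 1.*

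*Proof.* The numbers $\log\lambda_l$ form a geometric sequence. So, for large $\nu$, all circuits in a sample have depth at most $c\log n$, where $c$ is an absolute constant.

The machine tries all pairs of labels such that the first, with $\#$ erased, spells a suffix of the input and the second spells a prefix. It evaluates the resulting strings $z_2,z_3$ by depth-first search, resolving a name to the last record of that name in the string. It abandons the pair on meeting a malformed or missing record, a local constant without value, or depth above $c\log n$. It accepts if both results are 1 for some pair.

The search stores a constant number of bits for each gate on the current path, and it finds the current gate by following this path from the start. Hence it uses logarithmic space. Correctness follows as in Lemma 3. Q.E.D.

In a *random sample*, $X$, $Y$ and all keys are independent and uniform. Put $\theta=2^{-\tau}$.

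**Lemma 5** *In a random sample, $(B_1,C_1,\dots,B_N,C_N)$ is within statistical distance $o(1)$ of $2N$ independent bits, each equal to 1 with probability $\theta$.*

*Proof.* Fix $X,Y$. Given the other keys of a chain, $\gamma_l$ is uniform whenever the factor multiplying the left key of level $l$ is non-zero. By downward induction on $l$, this factor is non-zero with probability $1-o(1)$. The $2N$ left keys of level 1 are distinct keys, and none of the factors depends on them. Q.E.D.

## 4 The Lower Bound

Fix an admissible $m$, a number $k<m$, and a $k$-determined language $L$ with colors $\Gamma$ and clauses $\Pi\neq\emptyset$. We show that membership in $L$ differs from the value on some sample. The argument uses only the shapes of the labels, so it applies word for word to mirror samples.

The plan is as follows. Membership is decided by the answers to a bounded number of questions, each asking whether a clause can cut the string in a suitable way. A cut well inside the span of a chain reveals almost nothing about its output. Such cuts therefore cannot be concentrated at a scale where $B_i=C_i=1$, and at some scale they can be ignored. At that scale a clause with fewer than $m$ occurrences of variables cannot look up both $x$ and $y$, and this leaves too little information to predict $C^{x,y}$.

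### 4.1 Constants and Questions

Let $K\ge2$ exceed the length of every term in $\Pi$. For an integer $\kappa$, put $Q=\kappa^2|\Pi|$, and let $\theta=2^{-\tau}$ be the largest power of two not exceeding $1/(100KQ)$. Put
$$N=\frac1{4\theta^2},\qquad\varepsilon=9|\Gamma|\,2^{-\kappa}.$$
Since $1/\theta$ is polynomial in $\kappa$, we can fix $\kappa$ with $\sqrt\varepsilon\le\theta^2/4$.

Put $d_i=\lambda_{f_{i-1}+1}^{1.02}$ and $d'_i=2\lambda_{e_i}^{1.02}$. Fix $\sigma$ so large that, for all scales $i$ (with $i\ge2$ in the last inequality),
$$\lambda_1^{(20K)^K}\le d_i,\qquad d_i^{2K+2}\le2^{s_i/2},\qquad (d'_i)^{2K+2}\le2^{\xi_i},\qquad 2Ks_{i-1}\le s_i.\tag{2}$$
After taking logarithms, each inequality only requires $(1.1)^\sigma$ to exceed a constant depending on $K$ and $r$.

A *placement* of a clause on a segment $[p,q]$ assigns consecutive intervals to the symbols of its term. The intervals fill $[p,q]$, and those of terminals have length one. Their boundaries, in order and including $p$ and $q$, are the *cuts*. There are at most $K$ cuts, and they may coincide.

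A placement is *valid* in $w$ if each terminal covers its own letter, and the occurrences of each variable cover equal strings of that variable's color.

The *top segments* are $[j,n-j']$ for $0\le j,j'<\kappa$. A *question* is a pair of a clause and a top segment, so there are $Q$ questions. The *placements of a question* are the placements of its clause on its segment in which the interval of no variable is a top segment.

### 4.2 Tests

A function of the keys of a chain is *$l$-simple* if it is a product $\rho\rho'$ of functions with values in $[-1,1]$, where $\rho$ does not depend on the right key of level $l$ and $\rho'$ does not depend on the left key of level $l$.

A function has *$l$-weight at most $W$* if it is a linear combination of $l$-simple functions whose coefficients have absolute sum at most $W$. Bounds on weights multiply under products. A *test of level $l$* is a disjunction of at most $\lambda_l^{1.5}$ functions that are $l$-simple and take values in $\{0,1\}$.

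In the next two lemmas the chain has height $h'$. Its keys of levels $j,\dots,h'$ are independent and uniform, and everything else is fixed.

**Lemma 6** *For $j\le l\le h'$, let $H_l$ take values in $[-1,1]$ and have $l$-weight at most $2^{4^j\lambda_l^{0.9}}$. Then, for every non-trivial additive character $\chi$ of $\mathbb F_j$,*
$$\Big|\,\mathrm E\Big[\chi(\gamma_j)\prod_{l\ge j}H_l\Big]\Big|\le2^{-\lambda_j/5}.$$

*Proof.* We use downward induction on $j$. Write $\alpha,\beta$ for the keys of level $j$, and put $\Psi(\alpha,\beta)=\chi(\gamma_j)\prod_{l>j}H_l$. Expand $H_j$ into $j$-simple functions $\rho\rho'$. For fixed higher keys apply the Cauchy–Schwarz inequality twice, and then average over those keys by Jensen's inequality. This gives
$$|\mathrm E[\Psi\rho\rho']|^4\le\mathrm E\big[\Psi(\alpha,\beta)\Psi(\alpha',\beta)\Psi(\alpha,\beta')\Psi(\alpha',\beta')\big],\tag{3}$$
where $\alpha',\beta'$ are independent copies of $\alpha,\beta$.

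If $j=h'$, the right side of (3) is $\mathrm E[\chi((\alpha+\alpha')(\beta+\beta'))]=2^{-\lambda_j}$.

If $j<h'$, fix $\alpha\ne\alpha'$ and $\beta\ne\beta'$. The four characters multiply to
$$\chi\big((\alpha+\alpha')(\beta+\beta')\pi_j(\gamma_{j+1})\big),$$
which is a non-trivial character of $\gamma_{j+1}$. The four copies of $H_l$ multiply to a function with values in $[-1,1]$ and $l$-weight at most $2^{4^{j+1}\lambda_l^{0.9}}$. By induction, the right side of (3) is at most $2\cdot2^{-\lambda_j}+2^{-\lambda_{j+1}/5}$.

In both cases the quantity in the lemma is at most $2^{4^j\lambda_j^{0.9}}(3\cdot2^{-\lambda_j})^{1/4}\le2^{-\lambda_j/5}$. Q.E.D.

**Lemma 7** *Let $\Phi:\mathbb F_j\to\{0,1\}^b$ be a linear surjection. Let $\Theta$ be a tuple of $b'$ tests of levels at least $j$, where $b+b'\le\lambda_j^{0.1}$. Then $(\Phi(\gamma_j),\Theta)$ is within statistical distance $o(1)$ of $(U,\Theta)$, where $U$ is uniform and independent of $\Theta$. The bound is uniform in $\Phi$ and $\Theta$.*

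*Proof.* Consider a test of level $l$, padded with zeros to $\mu=\lfloor\lambda_l^{1.5}\rfloor$ disjuncts. Let $z$ be the number of true disjuncts. With $T_D$ the Chebyshev polynomial of degree $D$, put
$$P(z)=1-\left(\frac{T_D(1+(1-z)/\mu)}{T_D(1+1/\mu)}\right)^2.$$
We have $|T_D|\le1$ on $[0,1]$ and $T_D(1+1/\mu)\ge\frac12(1+\mu^{-1/2})^D$. So for some $D=O(\sqrt\mu\log\lambda_j)$ we get $P(0)=0$ and $1-1/\lambda_j\le P(z)\le1$ for $1\le z\le\mu$.

By Newton's formula, $P(z)=\sum_{a\le2D}c_a\binom za$ with $|c_a|\le2^a$. Here $\binom za$ is the sum of all products of $a$ different disjuncts. Hence $P(z)$ and $1-P(z)$ have $l$-weight at most
$$1+(2\mu+1)^{2D}\le2^{\lambda_l^{0.76}}.$$

Replace each test by a bit that is 1 with probability $P(z)$, using independent coins. The resulting tuple $\Theta'$ differs from $\Theta$ with probability at most $b'/\lambda_j$.

Given the keys, the probability that $\Theta'$ equals a fixed tuple $\omega$ is a product $\prod_lH_l$. Each $H_l$ has values in $[0,1]$ and $l$-weight at most $2^{\lambda_l^{0.86}}$. Lemma 6 and Fourier inversion give, for every $u\in\{0,1\}^b$,
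$$\big|\Pr[\Phi(\gamma_j)=u,\ \Theta'=\omega]-2^{-b}\Pr[\Theta'=\omega]\big|\le2^{-\lambda_j/5}.$$
So the distance in the lemma is at most $2b'/\lambda_j+2^{b+b'-\lambda_j/5}=o(1)$. Q.E.D.

If one cut of a placement is distinguished, the *tail* is the sequence of cuts from that one onward.

**Lemma 8** *Fix $X$, $Y$, a chain $B_i$ or $C_i$, and all keys outside this chain. Let $\mathcal P$ be a fixed set of placements of one question. Suppose that each has a distinguished cut between the two keys of level $l$, and that there are $O(\lambda_l^{1.3})$ different tails. Then "some placement in $\mathcal P$ is valid" is a test of level $l$.*

*Proof.* Fix a tail, and consider the variables that occur on both sides of the distinguished cut. If an occurrence of one of them in the tail covers two key letters, then by (S3) no placement with this tail is valid. Otherwise each has at most two possible values, so there are at most $2^K$ tuples of values.

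For a fixed tail and tuple, we need two conditions. Some placement in $\mathcal P$ with this tail must be valid to the left of the cut, with these values. The tail must also be valid, with these values. The first condition depends only on letters to the left of the cut, and the second only on letters to its right. So their conjunction is $l$-simple. The statement in the lemma is a disjunction of $O(\lambda_l^{1.3})$ such conjunctions. Q.E.D.

### 4.3 Blind, Tame and Deep Placements

Fix $X$ and $Y$. The following notions depend only on positions, and not on the values of the keys.

The *anchors* are $n$ and all the $u_i$ and $v_i$. A cut of a placement is *$l$-dominant* if it lies within $\lambda_l^{1.2}$ of an anchor, and each later cut lies within $\lambda_l^{0.1/K}$ of an anchor. There are $O(\lambda_l^{1.3})$ tails that begin with an $l$-dominant cut.

A placement is *blind* to a chain if, for some level $l$ of the chain, it has an $l$-dominant cut between the two keys of level $l$. By the layout of a sample, the interval between the level-$l$ keys of $B_i$ grows with $i$. The corresponding interval for $C_i$ shrinks or stays the same. Hence
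$$\text{blind to }B_j\Rightarrow\text{blind to }B_i\quad(j\le i),\qquad\text{blind to }C_j\Rightarrow\text{blind to }C_i\quad(j\ge i).\tag{4}$$

A placement is *tame* for scale $i$ if all its cuts lie in
$$[0,d'_i]\ \cup\ [v_i-d_i,\,v_i+d_i]\ \cup\ [n-d_i,\,n].\tag{5}$$

For $0\le i\le N$, let $J_i$ be the set of positions between the common keys $\alpha_{f_i+1}$ and $\beta_{f_i+1}$. The *zones* $Z_i=J_{i-1}-J_i$ are pairwise disjoint. A placement is *deep* for scale $i$ if it has a cut in $J_i$ and no cut in $Z_i$.

By (S1), positions outside $J_{i-1}$ are within $d_i$ of an end of $w$. So a placement with no cut in $Z_i$ is deep or tame for $i$.

**Lemma 9** *A placement that is blind to neither $B_i$ nor $C_i$ is tame for $i$.*

*Proof.* Let $\delta(p)$ be the distance from $p$ to the nearest of $u_i,v_i,n$, and put $\Delta_j=\lambda_1^{(20K)^j}$. We show by induction on $j$ that if the $j$-th cut from the right is at a position $p\ge u_i$, then $\delta(p)\le\Delta_j$.

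Suppose $\delta(p)>\Delta_j$. The position $p$ lies in the span of one of the two chains. Let $l$ be least with $\delta(p)\le\lambda_l^{1.2}$. Then $l\ge2$, and by (S1) $l$ is a level of that chain. We have
$$\delta(p)>\lambda_{l-1}^{1.2}>\lambda_l^{1.02},$$
so by (S2) $p$ lies between the two keys of level $l$. Every later cut $p'$ has
$$\delta(p')\le\Delta_{j-1}=\Delta_j^{1/(20K)}\le\lambda_l^{0.1/K}.$$
Thus the cut is $l$-dominant and the placement is blind, a contradiction.

Finally, $\Delta_K\le d_i$ by (2), and $u_i+d_i\le d'_i$ by (S1). Q.E.D.

### 4.4 Choice of a Scale

A scale $i$ is *good* for a sample if every question that has a valid placement has a valid placement which is tame or deep for $i$. Otherwise it is *bad*.

**Lemma 10** *There is a scale $i$ such that, in a random sample,*
$$\Pr[i\text{ is bad and }B_i=C_i=1]+\theta\Pr[i\text{ is bad}]\le\theta^2/5.$$

*Proof.* Fix $X$, $Y$ and a question. The *profile* of a placement is the set of scales whose zones contain one of its cuts. It has at most $K$ elements.

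Let $j$ be the least scale, if there is one, such that some valid placement is blind to $B_j$. Let $S$ be the lexicographically first profile of such a placement. Let $\mathcal E_i$ be the event that $j$ exists, $j\le i$ and $i\in S$. At most $K$ of these events hold at once, so
$$\sum_i\Pr[\mathcal E_i]\le K.$$

The event $\mathcal E_i$ is determined by the statements "some valid placement with profile $S'$ is blind to $B_{j'}$", for all $S'$ and all $j'\le i$. By (4) and Lemma 8, each of these is a disjunction of tests for the chain $B_i$, one for each level. The total number of tests is constant. Lemma 7, with $\Phi$ the first $\tau$ bits of $\gamma_1$, gives
$$\Pr[\mathcal E_i\text{ and }B_i=1]\le\theta\Pr[\mathcal E_i]+o(1).$$

Define $\mathcal E'_i$ in the same way from the greatest $j$ such that some valid placement is blind to $C_j$, now requiring $j\ge i$. The same argument gives
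$$\sum_i\Pr[\mathcal E'_i]\le K,\qquad\Pr[\mathcal E'_i\text{ and }C_i=1]\le\theta\Pr[\mathcal E'_i]+o(1).$$

Suppose that neither $\mathcal E_i$ nor $\mathcal E'_i$ holds, and that the question has a valid placement. If this placement is blind to neither $B_i$ nor $C_i$, it is tame by Lemma 9. If it is blind to $B_i$, then $j\le i$, so $i\notin S$. A valid placement with profile $S$ has no cut in $Z_i$, and so is deep or tame. The case of $C_i$ is the same.

Thus if $i$ is bad, then $\mathcal E_i$ or $\mathcal E'_i$ holds for some question. Sum over questions and scales, and average over $X,Y$. The sum over $i$ of the quantity in the lemma is then at most $4KQ\theta+o(1)$. Its average over the $N$ scales is at most
$$16KQ\theta^3+o(1)\le0.16\,\theta^2+o(1).$$
Q.E.D.

### 4.5 Inquiries

Fix the scale $i$ of Lemma 10, and drop its subscript from $\xi,\eta,s,d,d'$. Let $G$ be the set of the $2^{\xi+\eta}$ possible pairs $(x,y)$, where $x$ is the first $\xi$ letters of $X$ and $y$ is the last $\eta$ letters of $Y$.

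The *high keys* are the common keys $\alpha_l,\beta_l$ with $l>f_i$. The *frame* consists of all other keys and the remaining letters of $X$ and $Y$. A sample is thus given by a frame, a point of $G$ and the high keys.

The next lemma is the only place where we use $k<m$.

**Lemma 11** *For each frame there is a set of at most $\varepsilon|G|$ Boolean functions of the high keys, called inquiries, with the following property. For each point of $G$ and each question, there is a disjunction of inquiries which*

- *is true whenever the question has a valid tame placement, and*
- *is true only if the clause matches the string in the segment.*

*Proof.* By (S1), the gap between the first two ranges in (5) is longer than $n/2$, and the gap between the last two is longer than $d'$. No high key lies in $[0,d']$ or in $[v_i-d,n]$.

In a tame placement, one occurrence of a variable, the *core*, covers the first gap. If the placement is valid, this variable occurs only once. Call a tame placement *plausible* if the core variable occurs only once and all conditions of validity hold, except possibly the color of the core. Plausibility depends only on the frame and $(x,y)$.

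To each plausible placement we attach an inquiry which is implied by validity and which implies a match. The required disjunction is taken over the plausible placements of the question. It remains to define the inquiries and count them.

*Case (a): the core ends in $[n-d,n]$.* The inquiry asks whether the core has the required color. The core is $[j,n-j']$ with $j\le d'$ and $j'\le d$. Since it is not a top segment, $\max(j,j')\ge\kappa$.

The content of the core does not depend on the first $j$ letters of $x$ or the last $j'$ letters of $y$. So the number of different inquiries, over all of $G$, is at most
$$|\Gamma|\,|G|\sum_{j,j'}(2^{-j}+2^{-\xi})(2^{-j'}+2^{-\eta})\le|\Gamma|\,|G|\,\big(8\cdot2^{-\kappa}+o(1)\big).$$
Here we used $d'=o(2^\xi)$ and $d=o(2^\eta)$, which follow from (2).

In the remaining cases the core ends in $[v_i-d,v_i+d]$. Call a variable *crossing* if it occurs on both sides of the core. Its value has length at most $d'$, so each of its occurrences lies inside one of the ranges (5).

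An *$X$-variable* is a crossing variable whose value contains $\mathtt a$ or $\mathtt b$. A *$Y$-variable* is one whose value contains $\mathtt 0$ or $\mathtt 1$. The markers $\vdash$ and $\dashv$ occur only once in $w$. Hence the occurrences of an $X$-variable left of the core lie inside $X$, and the occurrences of a $Y$-variable right of the core lie inside $Y$. In particular their values are in $\{\mathtt a,\mathtt b\}^+$ and $\{\mathtt 0,\mathtt 1\}^+$ respectively. Let $\Lambda$ be the sum of the lengths of the values of the distinct $Y$-variables.

*Case (b): $\Lambda\le\eta-s/2$.* Let $q$ be the right end of the core. The inquiry asks whether the part of the segment before $q$ is an instance of the part of the term up to and including the core. The substitution must respect colors and give the crossing variables their present values. If there is such a substitution, joining it to the present placement after $q$ gives a match.

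The string before $q$ does not depend on $y$. So the inquiry is determined by the question, the index of the core in the term, $x$, $q$, and the values of the crossing variables.

Given $x$, there are $O(d)$ choices of $q$. A crossing variable other than a $Y$-variable is determined by the two ends of an occurrence right of the core, which leaves $O(d^2)$ choices. Each $Y$-variable has at most $d$ possible lengths, and for given lengths there are at most $2^{\eta-s/2}$ tuples of their values. By (2), the number of inquiries is
$$O\big(2^\xi\,d^{2K+1}\,2^{\eta-s/2}\big)=o(|G|).$$

*Case (c): $\Lambda>\eta-s/2$.* Choose one occurrence left of the core for each $Y$-variable. These occurrences are disjoint, and each lies inside one part of a label in $\mathcal Y_1,\dots,\mathcal Y_i$. By (2), those outside $\mathcal Y_i$ have total length at most $s/2$. So those in $\mathcal Y_i$ have total length greater than $(r-1)s$. Hence there are $r$ distinct $Y$-variables with occurrences in $r$ distinct parts in $\mathcal Y_i$.

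We claim that there is no $X$-variable. Otherwise the term has the following distinct occurrences of variables:

- two of an $X$-variable;
- $2r$ of the $Y$-variables just found;
- the core;
- one that covers the gap between the last two ranges in (5);
- one that meets $A_1$;
- if $m$ is even, one more between the first and the last of the $r$ parts.

For the fifth item, $A_1$ has more than $K$ letters, so terminals cannot cover it. It contains none of $\mathtt a,\mathtt b,\mathtt 0,\mathtt 1$, and it lies to the left of the $r$ parts. So an occurrence that meets it is different from those listed before. For the last item, the first and last parts are separated by $\#^\nu$ if they belong to one label, and by the circuit of a slot otherwise. The same reasoning applies to that separating string.

The list has $2r+5$ occurrences for odd $m$ and $2r+6$ for even $m$. This is $m>k$, which proves the claim.

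Let $p$ be the left end of the core, so $|X|<p\le d'$. The inquiry asks whether the part of the segment after $p$ is an instance of the part of the term from the core onward. Again the substitution must respect colors and the present values of the crossing variables. Joining it to the present placement before $p$ gives a match.

The string after $p$ does not depend on $x$. Since there is no $X$-variable, the values of the crossing variables are substrings of the part of $w$ between $X$ and position $d'$. That part depends only on the frame. By (2), the number of inquiries is
$$O\big(2^\eta\,(d')^{2K+1}\big)=o(|G|).$$

The three cases together use at most $9|\Gamma|2^{-\kappa}|G|=\varepsilon|G|$ inquiries. Q.E.D.

### 4.6 Prediction

**Lemma 12** *There is a Boolean function $F$ of the sample such that*

1. *whenever $i$ is good, $F=1$ iff $w\in L$, and*
2. *in a random sample, $\mathrm E[B_i(C_i-\theta)F]\le\theta^2/4+o(1)$.*

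*Proof.* Fix a frame. We first express the deep placements by tests.

In a deep placement, distinguish the last cut $p$ that lies in $J_i$. Assign to the placement the least level $l>f_i$ with $\min(p,n-p)\le\lambda_l^{1.2}$. Then $p$ lies between $\alpha_l$ and $\beta_l$. For $l=f_i+1$ this is the definition of $J_i$. For larger $l$ it follows from (S1) and $\lambda_{l-1}^{1.2}>\lambda_l^{1.02}$. The later cuts lie in $[n-d,n]$, so by (2) there are $O(\lambda_l^{1.3})$ tails of level $l$.

By Lemma 8, for each point of $G$ and each question, "some deep placement of level $l$ is valid" is a test of level $l$. The chains $C^{x,y}$ coincide above level $f_i$, so all these are tests on the same high keys. Let $\Theta$ be the tuple of these at most $hQ|G|$ tests.

Let $\mathbf a$ be the tuple of answers to the inquiries of Lemma 11. For $(x,y)\in G$, we assign colors to the top segments in order of increasing length. We declare that a clause matches a segment if one of the following holds:

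- the disjunction of inquiries for this question is true according to $\mathbf a$;
- one of the tests for this question is true according to $\Theta$;
- a placement in which the interval of a variable is a shorter top segment is valid, according to the color already assigned to that segment.

In the last case the variable must occur only once, and all other symbols lie within the first or last $\kappa$ letters. So that condition needs only $x$, $y$ and the assigned color. From the declared matches we assign a color by condition 2 of Section 2.2, using a default color if no string has this set of matches.

Let $F_{x,y}(\mathbf a,\Theta)$ be 1 iff the color assigned to $[0,n]$ is a color of $L$. Let $F$ be this bit at the true $\mathbf a$ and $\Theta$. If $i$ is good, induction on length shows that the declared matches are exactly the true ones. This proves 1.

For 2, we may assume that all keys in the frame are non-zero, since this fails with probability $o(1)$. The outputs $B^x$ depend only on the frame. Let $\Phi$ send $\gamma_{f_i+1}$ to the tuple, over $(x,y)\in G$, of the first $\tau$ bits of $\gamma_1$ in the chain $C^{x,y}$.

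The map $\Phi$ is a linear surjection onto $\{0,1\}^{\tau|G|}$. Indeed, different $x$ select disjoint blocks of $\gamma_{f_i+1}$. For each $x$, different $y$ select disjoint blocks of $\gamma_{e_i+1}$. All remaining steps are truncations and multiplications by non-zero elements.

Since $|G|\le\lambda_{f_i}^{0.02}$, Lemma 7 applies with $j=f_i+1$. Up to statistical distance $o(1)$, the outputs $C^{x,y}$ are therefore independent bits of mean $\theta$, independent of $\Theta$.

Given the frame, the expectation in 2 is at most $\mathrm E[\max_{\mathbf a}S_{\mathbf a}]/|G|$, where
$$S_{\mathbf a}=\sum_{(x,y)\in G}B^x\,(C^{x,y}-\theta)\,F_{x,y}(\mathbf a,\Theta)$$
and $\mathbf a$ now ranges over all of the at most $2^{\varepsilon|G|}$ tuples of answers. As $|S_{\mathbf a}|\le|G|$, passing to exactly independent bits changes this bound by $o(1)$.

For such bits and fixed $\Theta$, each $S_{\mathbf a}$ is a sum of $|G|$ independent variables of mean zero, each confined to an interval of length one. Hoeffding's lemma gives $\mathrm E[\exp(tS_{\mathbf a})]\le\exp(t^2|G|/8)$ for all $t>0$. By Jensen's inequality,
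$$\mathrm E\big[\max_{\mathbf a}S_{\mathbf a}\big]\le\frac{\varepsilon|G|\ln2}{t}+\frac{t|G|}8 .$$
For $t=2\sqrt\varepsilon$ this is at most $\sqrt\varepsilon\,|G|\le\theta^2|G|/4$. Q.E.D.

**Theorem 13** *Let $m$ be admissible, and let $L$ be $k$-determined with $k<m$. There are $\tau,N,\sigma$ such that, for every large $\nu$, membership in $L$ differs from the value on some sample of type $m$. The same holds for mirror samples.*

*Proof.* Take the constants of Section 4.1, the scale $i$ of Lemma 10 and the function $F$ of Lemma 12. If $B_i=C_i=1$, the value is 1. So by Lemma 5,
$$\begin{aligned}
\mathrm E[B_i(C_i-\theta)\,\mathrm{val}(w)]&\ge\mathrm E[B_iC_i]-\theta\sum_{j=1}^N\mathrm E[B_iB_jC_j]\\
&\ge\theta^2-\theta(\theta^2+N\theta^3)-o(1)\\
&\ge0.74\,\theta^2-o(1).
\end{aligned}$$

Suppose that membership in $L$ agrees with the value on every sample. Then $F=\mathrm{val}(w)$ whenever $i$ is good. We have $|B_i(C_i-\theta)|\le B_iC_i+\theta$. So by Lemma 10, replacing $\mathrm{val}(w)$ by $F$ changes the expectation by at most $\theta^2/5$. Thus
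$$\mathrm E[B_i(C_i-\theta)F]\ge0.54\,\theta^2-o(1),$$
which contradicts Lemma 12. Q.E.D.

### 4.7 Hierarchy and Nonclosure Properties

The main theorem now follows.

**Theorem 14** *Over the fixed alphabet $\Sigma$, $\mathcal C_k\subsetneq\mathcal C_{k+1}$ for $k=6$ and for every $k\ge8$. In particular, no single bound $k$ suffices for all ESFS languages.*

*Proof.* The number $m=k+1$ is admissible, and $L_m\in\mathcal C_m$ by Proposition 2. By Lemma 3 and Theorem 13, $L_m$ is not $k$-determined. So $L_m\notin\mathcal C_k$ by Proposition 1. Q.E.D.

**Corollary 15** *The language $L_{\log}$ is in deterministic logarithmic space and is defined by no ESFS and no Boolean grammar. In particular, some $\epsilon$-free context-sensitive language is defined by no ESFS.*

*Proof.* Given $k$, take an admissible $m>k$. By Lemma 4 and Theorem 13, $L_{\log}$ is not $k$-determined. Now apply Proposition 1. Every $\epsilon$-free language recognizable in linear space is context-sensitive [7]. Q.E.D.

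**Corollary 16** *The 7-bounded ESFS language*
$$L_7=\{\,x\,z_1\langle y\rangle z_2\langle x\rangle z_3\,y\mid x\in\{\mathtt a,\mathtt b\}^+,\ y\in\{\mathtt 0,\mathtt 1\}^+,\ z_1\in\Sigma^*,\ z_2,z_3\in V_1\}$$
*has no conjunctive or Boolean grammar.*

*Proof.* By Lemma 3 and Theorem 13 it is not 2-determined. Q.E.D.

**Corollary 17** *The classes of conjunctive, Boolean and ESFS languages are not closed under cyclic shift. The class of ESFS languages is not closed under inverse homomorphism.*

*Proof.* The language $M$ belongs to all three classes, and $L_7$ is an ESFS language. By Lemma 3 and Theorem 13, neither the cyclic shift of $M$ nor $\varphi^{-1}(L_7)$ is $k$-determined for any $k$. Q.E.D.

## 5 Concluding Remarks

We have shown that the parameter $k$ in the learning algorithm of [15] cannot be removed by a normal form, and that no value of $k$ reaches all context-sensitive languages. The lower bound uses only the notion of a $k$-determined language. It therefore still holds when the number of premises is unbounded, and even when the colors are not computable. In contrast, hereditary elementary formal systems, whose predicates may have several arguments, define all languages in P [5].

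We have not proved every step of the hierarchy asserted in [15]. The steps $k=0,1$ are elementary, since $\mathcal C_0$ consists of the finite languages and $\mathcal C_1$ of the linear context-free languages. Whether $\mathcal C_k\ne\mathcal C_{k+1}$ for $k=2,3,4,5,7$ remains open.

Our languages depend on the circuit predicate $V_1$. It would be interesting to know whether a plain pattern language can fail to have a Boolean grammar.
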